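# Local SE(3) Equivariant Frames Have a Sharp Alignment Threshold at 120° on Dense Poisson Clouds

Claude

*Autonomous unpublished manuscript*

## Abstract

Scalarization turns tensors into invariant coordinates, which neighboring nodes can combine directly when their frames nearly agree. ClofNet (Du et al., 2022) takes its shared references from global information: its edge frames use the direction from the centroid, and its universality proof expresses the whole system in one frame. We determine how far these two references can be made local. Consider the cutoff graph of a three-dimensional Poisson cloud of fixed, sufficiently large intensity, and all measurable SE(3) equivariant rules that compute a node's frame from the ball of radius $R$ around it. As $R\to\infty$, the least possible fraction of edges whose frames are degenerate or differ by at least a fixed angle $\theta$ has order $R^{-2}$ for $0<\theta\le120^\circ$. For $120^\circ<\theta\le180^\circ$, it decays exponentially in $R^3$. The least mean squared misalignment has order $R^{-2}\log R$ and is attained by a cross product frame. A single axis has no such threshold: on the same clouds it can be aligned to any fixed tolerance, except on a fraction of edges that decays faster than every power of $R$.

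## 1 Introduction

Equivariant frames let ordinary graph neural networks respect the symmetry of three-dimensional space. One projects geometric tensors onto a frame, processes the resulting scalars, and converts the output back to tensors. ClofNet (Du et al., 2022) implements this scheme with cross products alone.

However, ClofNet relies on global references in two places. Its edge frames are built from the edge and the direction from the system's centroid, so nearby edges share an *axis*. Its universality result (Theorem 5.2 of that paper) is proved by scalarizing all nodes in the frame of one output node, so all nodes share a *complete frame*. For large systems one would like references that do not depend on distant particles. Neighboring nodes will then disagree, and the question is how small their disagreement can be made.

In this paper, we answer this question up to constants for complete frames on Poisson clouds of fixed, sufficiently large intensity. We allow every measurable equivariant rule with receptive radius $R$.

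1. **Complete frames have a sharp threshold at 120°.** Every rule misaligns at least a constant times $R^{-2}$ of the edges by $120^\circ$ or more. For each larger tolerance, we construct a deterministic rule whose failure rate is exponentially small in $R^3$. Both rates are optimal.
2. **Cross product frames are optimal in mean square.** The least mean squared misalignment has order $R^{-2}\log R$.
3. **One axis has no threshold.** For every fixed positive tolerance, a local axis fails at rate at most $\exp(-R^{3-o(1)})$.

Thus the shared axis of ClofNet has an almost perfect local substitute, while the shared frame of its universality proof does not.

## 2 Preliminaries

A cloud is a locally finite set $X\subset\mathbb R^3$ of nodes. Two nodes form an edge if their distance is at most $1$, and $\mathcal N(x)$ is the set of neighbors of $x$. We write $B(x,r)$ for the closed ball, $\hat u=u/|u|$ (with $\hat 0=0$), and $|\cdot|$ for the Euclidean norm of any tensor. The iterated logarithm $\log^*$ is taken to be at least $1$. The letters $c,C$ denote positive constants that may change between lines, and $\asymp$ means equality up to such constants.

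**Frames.** A frame is an element of $SO(3)$. The rotation angle $\angle(F,F')\in[0,\pi]$ of $F^TF'$ is a bi-invariant metric. Non-collinear vectors $u,v$ define the cross product frame
$$\mathrm{Fr}(u,v)=\big(\hat u,\ \widehat{u\times v},\ \hat u\times\widehat{u\times v}\big).$$
In centered coordinates, the ClofNet frame of an edge is $\mathrm{Fr}(x_i-x_j,\hat x_i)$.

**Definition 2.1.** A *frame rule of range $R$* is a Borel map assigning to each node $x\in X$ a value $F_x(X)\in SO(3)\cup\{\bot\}$. It depends only on $x$ and $X\cap B(x,R)$, and satisfies
$$F_{gx+t}(gX+t)=gF_x(X)\qquad(g\in SO(3),\ t\in\mathbb R^3).$$
The symbol $\bot=g\bot$ reports degeneration. The *misalignment* $\theta_{xy}$ of an edge is $\angle(F_x,F_y)$, or $\pi$ if either value is $\bot$. An *axis rule* is defined in the same way, with the unit sphere and its angle in place of $SO(3)$.

No continuity is assumed. Frames predicted by $R$ layers of equivariant message passing on the cutoff graph form such a rule, whatever the width and tensor order.

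**The typical edge.** Let $X$ be a Poisson process of intensity $\lambda$, and let $y$ be independent and uniform in $B(0,1)$. Let $\Theta$ be the misalignment of the edge $0y$ in $X\cup\{0,y\}$. By the Mecke formula, for bounded Borel $W$ and $\varphi\ge0$,
$$\mathbb E\sum_{x\in X\cap W}\ \sum_{x'\in\mathcal N(x)}\varphi(\theta_{xx'})=\tfrac{4\pi}{3}\lambda^2\operatorname{vol}(W)\,\mathbb E\varphi(\Theta).\tag{1}$$
So $\mathbb P(\Theta\ge\theta)$ is the fraction of edges misaligned by at least $\theta$. Let $p(\theta,R)$ be its infimum over frame rules of range $R$.

**Regular clouds.** A cloud is *$(R,\varepsilon)$-regular at $x$* if:

- $B(x,R/8)$ contains at least three nodes;
- no three nodes of $B(x,2R)$ are collinear;
- the distances of distinct pairs of nodes in $B(x,2R)$ exceed $\varepsilon$ and differ from each other by more than $\varepsilon$.

## 3 Motivation from sharing a frame

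Give each node an independent standard Gaussian velocity $\chi_x$, which the frame rule does not see, and consider the target $f_x=\sum_{y\in\mathcal N(x)}\chi_y$. A backbone that adds the scalarized velocities of the neighbors is exact when all nodes use one frame. With local frames, its vectorized output is $F_x\sum_yF_y^T\chi_y$. Since $|F_xF_y^T-I|^2=8\sin^2(\theta_{xy}/2)$, equation (1) shows that its relative mean squared error is
$$\tfrac83\,\mathbb E\sin^2(\Theta/2).\tag{2}$$
Here we replace any value $\bot$ by an independent uniformly random frame.

The following picture suggests why $120^\circ$ matters. Suppose the frames make a full turn as one walks around a line in space. A triangle of edges enclosing the line must divide this turn among its three edges. Conversely, rounding the turning angle to three equally spaced values leaves no jump larger than $120^\circ$. An axis field typically degenerates only at isolated points, and a point can be hidden in a hole of the cloud.

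This picture is not a proof. We must show that arbitrary rules can neither avoid such lines nor hide them. We must also carry out the rounding locally and equivariantly, including where lines approach each other.

## 4 Methodology

Our main rule has parameters $\rho\ge1$ and $\varepsilon\in(0,1)$. Each node $x$ runs four blocks on its window $Y=X\cap B(x,R/4)$. A **seed** block and a **net** block select well-spaced centers. A **field** block builds three slowly varying vector fields, and a **rounding** block converts them into a frame.

**Seed block.** Each $q\in Y$ finds its nearest and second nearest nodes $q',q''\in X$, searching within distance $R/2$. Its seed frame is $G_q=\mathrm{Fr}(q'-q,q''-q)$, and its identifier is
$$\big(\lfloor|q'-q|/\varepsilon\rfloor,\ \lfloor|q''-q|/\varepsilon\rfloor\big).$$
The block succeeds if all of these are uniquely defined, the identifiers are distinct, and all distances in $Y$ exceed $\varepsilon$. Otherwise $x$ returns $\bot$.

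**Net block.** We use the following result (Goldberg et al., 1988; Linial, 1992). On graphs of maximum degree at most $\Delta$ with distinct identifiers in $\{1,\dots,N\}$, a maximal independent set and a proper $(\Delta+1)$-coloring can be computed deterministically in $O_\Delta(\log^*N)$ rounds. The output at a vertex depends only on $N$, $\Delta$ and the labeled graph ball of that radius.

Following Kuhn et al. (2005), we apply it at doubling scales. Let $r_k=2^{-k}\rho$, let $k_0$ be least with $r_{k_0}\le\varepsilon$, and set $Y_{k_0}=Y$. For $k=k_0-1,\dots,1$, join the points of $Y_{k+1}$ at distance at most $r_k$, and let $Y_k$ be the computed maximal independent set. By volume packing, these graphs have degree below $125$.

The points of $Y_1$ are the *centers*. They are more than $\rho/2$ apart, and each point of $Y$ is within $\sum_{k\ge1}r_k=\rho$ of a center. We color them with $J=25^3$ colors so that centers within $6\rho$ receive different colors. Volume packing again gives the required degree bound.

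**Field block.** We construct $M=[u\ v\ w]:\mathbb R^3\to\mathbb R^{3\times3}$. Its *jet* at $z$ is $(M(z),\rho DM(z))\in\mathbb R^{36}$. The sets to be avoided are
$$Z=\{\operatorname{rank}M\le1\}\cup\{u=v=0\},\qquad \Sigma=\{M\in Z\}\cup\{u=0,\ \det Du=0\}.$$

Fix a smooth radial function $\phi$ that equals $1$ on $B(0,2)$ and is supported inside $B(0,3)$. Rotations act on affine maps $A:\mathbb R^3\to\mathbb R^{3\times3}$ by $(g\cdot A)(\xi)=gA(g^{-1}\xi)$. Fix a dense sequence of such maps. Starting from $M_0=0$, put
$$M_k(z)=M_{k-1}(z)+\sum_{q\text{ of color }k}(\phi A_q)\Big(\frac{z-q}{\rho}\Big),\qquad M=M_J.$$
The summands have disjoint supports. We take $A_q=G_q\cdot A$ for the first $A$ in the sequence such that:

- $\|\phi A_q\|<\delta_k$, where $\|f\|=\max_{j\le2}\sup|D^jf|$;
- throughout $B(q,2\rho)$, the jet of $M_k$ has distance greater than $\gamma_k$ from $\Sigma$.

The absolute constants $\delta_k,\gamma_k$ are chosen in Appendix A.1.

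**Lemma 4.1.** *Whenever the seed block succeeds, $M$ is well defined and equivariant. There are absolute constants $\gamma\in(0,1/2)$ and $C_0$ such that:*

*(a) $|D^jM|\le\rho^{-j}$ everywhere, for $j=0,1,2$.*

*(b) At every point within $\rho$ of $Y$, the jet of $M$ has distance at least $\gamma$ from $\Sigma$.*

*(c) If $R\ge C_0\rho\log^*(R/\varepsilon)$, the cloud is $(R,\varepsilon)$-regular at $x$, and $y\in\mathcal N(x)$, then the seed block succeeds at $x$ and $y$, and their fields agree on $B(x,3\rho)$.*

**Rounding block.** Let $M=[u\ v\ w]\notin Z$, and let $\sigma_1\ge\sigma_2$ be the singular values of $H=[u\ v]$. We identify a frame with its first two columns. When $\sigma_2>0$, the polar factor $Q=H(H^TH)^{-1/2}$ is a frame.

When $\sigma_1>\sigma_2$, let $e\in\mathbb R^2$ be the top right singular vector with polar angle in $[0,\pi)$. Let $e^\perp$ be its counterclockwise quarter turn, and put $n=He/\sigma_1$. Let $U$ be the open set where $\sigma_1>\sigma_2$ and $n\times w\ne0$. It contains every $M\notin Z$ with $\sigma_2=0$. On $U$ define
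$$Q_0=ne^T+\widehat{n\times w}\,(e^\perp)^T,$$
and let $Q_1,Q_2$ be its rotations about $n$ through $2\pi/3$ and $4\pi/3$. Set
$$\mathrm{Round}(M)=\begin{cases}Q,&M\notin U,\\ \text{the }Q_k\text{ nearest to }Q\text{ (least }k\text{ in a tie)},&M\in U,\ \sigma_2>0,\\ Q_0,&\sigma_2=0.\end{cases}$$
The output of the rule is $F_x=\mathrm{Round}(M(x))$.

**Lemma 4.2.** *The map $\mathrm{Round}$ is Borel and equivariant. For every compact set $\mathcal K$ disjoint from $Z$ and every $\theta>2\pi/3$, there is $\eta>0$ such that $M,M'\in\mathcal K$ and $|M-M'|\le\eta$ imply $\angle(\mathrm{Round}(M),\mathrm{Round}(M'))<\theta$.*

**Two-shell rule.** Below the threshold a simpler rule is optimal. Let $\psi_1,\psi_2$ be the symmetric tent functions of height $1$ on $[0.1,0.4]$ and $[0.6,0.9]$. Put
$$u_x=\sum_{z\in X}\psi_1\Big(\frac{|z-x|}R\Big)\widehat{z-x},\qquad v_x=\sum_{z\in X}\psi_2\Big(\frac{|z-x|}R\Big)\widehat{z-x}.$$
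The rule returns $\mathrm{Fr}(u_x,v_x)$, or $\bot$ if the two vectors are collinear.

## 5 Theoretical properties of local frames

Throughout, $\lambda_0$ is an absolute constant, and $\lambda_0=1.1\times10^6$ suffices. All proofs are in the Appendix.

**The threshold.** Our main result determines the optimal failure rate at every fixed tolerance.

**Theorem 5.1.** *Fix $\lambda\ge\lambda_0$ and $\theta\in(0,\pi]$. As $R\to\infty$,*
$$p(\theta,R)\asymp R^{-2}\quad\text{if }\theta\le\tfrac{2\pi}3,\qquad\qquad -\log p(\theta,R)\asymp R^3\quad\text{if }\theta>\tfrac{2\pi}3.$$
*The implied constants may depend on $\lambda$ and $\theta$.*

The range needed for failure rate $\delta$ therefore drops from order $\delta^{-1/2}$ to order $(\log(1/\delta))^{1/3}$ as the tolerance passes $120^\circ$. The construction above the threshold has a guarantee that involves no randomness.

**Theorem 5.2.** *For each $\theta\in(2\pi/3,\pi]$ there is $C_\theta$ with the following property. If $0<\varepsilon<1$ and $R\ge C_\theta\log^*(R/\varepsilon)$, then one frame rule of range $R$ satisfies $\theta_{xy}<\theta$ on every edge $xy$ of every cloud that is $(R,\varepsilon)$-regular at $x$.*

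**Optimality of cross product frames.** At and below the threshold we have more precise bounds.

**Theorem 5.3.** *Let $\lambda\ge\lambda_0$ and $R\ge20$. The following hold with absolute constants.*

*(a) Every frame rule of range $R$ satisfies*
$$\mathbb P\Big(\Theta\ge\frac{2\pi}3\Big)\ge\frac c{R^2},\qquad \mathbb E(\Theta-t)_+\ge\frac c{tR^2}\quad\text{for }\frac1R\le t\le\frac\pi4.$$
*This remains true if the rule also sees i.i.d. node features with a rotation-invariant law, such as random identifiers, isotropic tensors or uniformly random frames.*

*(b) The two-shell rule satisfies $\mathbb P(\Theta\ge t)\le C/(tR)^2$ for $0<t\le\pi$.*

**Corollary 5.4.** *For $\lambda\ge\lambda_0$ and $R\ge20$, the infimum of $\mathbb E\Theta^2$ over frame rules of range $R$ has order $R^{-2}\log R$. So does the infimum of the error (2). The two-shell rule attains both orders.*

**A single axis.** The obstruction disappears if nodes only need to share an axis.

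**Theorem 5.5.** *Fix $\lambda>0$ and $\theta\in(0,\pi]$. There is $c>0$ such that, for all sufficiently large $R$, some axis rule of range $R$ satisfies*
$$\mathbb P(\Theta\ge\theta)\le\exp\big(-c(R/\log^*R)^3\big).$$

**Remark.** (1) The constants in Theorem 5.3 do not depend on $\lambda$, so sampling more densely does not help. (2) The lower bounds concern agreement between frames. They do not bound the error of networks that transform messages between frames, or that scalarize both endpoints in one edge frame, as the ClofNet algorithm does. (3) The constant $\lambda_0$ and the constants in Theorems 5.2 and 5.5 are far from practical values.

## 6 Related Work

Work on equivariant frames has identified two difficulties. The first is continuity. Dym et al. (2024) prove that continuous canonicalization is impossible for common group actions. They, and Pozdnyakov and Ceriotti (2023), restore continuity by weighted averaging. Such impossibility results guarantee a discontinuity somewhere, but do not say how often neighboring nodes disagree.

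The second difficulty is communication between frames. Du et al. (2023) show that local invariants can lose information unless frame transitions are supplied. Lippmann et al. (2025) transform tensorial messages between frames, and argue that similar frames at adjacent nodes ease the exchange of information. Our two-shell rule is a fixed-weight instance of the frame construction that they adapt from Wang and Zhang (2022). What we add to that construction is its rate and its optimality.

The closest probabilistic analogue of Theorem 5.1 is due to Holroyd et al. (2017). For local colorings of $\mathbb Z^d$ with $d\ge2$, the optimal tail of the required radius is a power law with three colors and a tower function with four. The exponent $2$ in our theorem agrees with Kibble's (1976) heuristic of one line defect per correlation area. Counting defects of a continuum field would not suffice here, because a graph need not see them, as the proof of Theorem 5.5 shows. To our knowledge, the alignment threshold, its absence for axes, and the mean square law are new.

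Several tools are borrowed. The twisted torus is 't Hooft's (1979), and the logarithmic cost of a vortex is classical (Bethuel et al., 1994). One third of a closed geodesic is the critical scale for the filling radius of real projective spaces (Katz, 1983) and for Vietoris–Rips complexes of the circle (Adamaszek and Adams, 2017). Three-valued phases appear in the simulations of Vachaspati and Vilenkin (1984). The field block adapts Donaldson's (1996) color-by-color perturbation. The surfaces in Appendix A.3 come from Lipschitz percolation (Dirr et al., 2010; Grimmett and Holroyd, 2012).

## 7 Conclusion and Future Work

On sufficiently dense Poisson clouds, local equivariant rules can share one axis almost perfectly. They can share a complete frame with superpolynomially small failure rate exactly when the tolerance exceeds $120^\circ$. At smaller tolerances, and in mean square, cross product frames achieve the optimal order in $R$. We leave open the least intensity at which this threshold holds, and whether it can be approached with practical constants.

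## A Appendix

### A.1 Proof of Lemma 4.1

For (a) and (b), rescale so that $\rho=1$. The set $\Sigma$ is rotation invariant and real algebraic, and its three pieces have codimensions $4$, $6$ and $4$. The $s$-neighborhood of a fixed real algebraic set of codimension at least $4$ meets a fixed ball in volume $O(s^4)$ (Wongkew, 1993).

Set $\delta_1=1/2$, $\gamma_k=c_1\delta_k^{36}$ and $\delta_{k+1}=\gamma_k/8$, where $c_1\le1$ is a small absolute constant. Then $\sum_k\delta_k\le1$. Since summands of one color have disjoint supports, $\|M_k\|\le1$ at every stage. This gives (a), provided that each $A_q$ exists.

The affine maps with $\|\phi A\|<\delta_k$ form a bounded open set of volume $c\delta_k^{36}$. For such $A$, the jet of $M_{k-1}(z)+A(z-q)$ is bounded and Lipschitz on $B(q,2)$, with absolute constants. If it comes within $\gamma_k$ of $\Sigma$, then it comes within $C\gamma_k$ of $\Sigma$ at a point of a fixed $\gamma_k$-net of $B(q,2)$. This net has $O(\gamma_k^{-3})$ points.

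At each net point, the map from $A$ to its jet is linear and preserves volume. Hence the maps that violate the distance condition have total volume $O(\gamma_k^{-3}\gamma_k^4)=O(\gamma_k)$. This is less than $c\delta_k^{36}$ when $c_1$ is small. The admissible maps thus form a nonempty open set, which the rotated dense sequence meets.

Later colors change the jet by at most $\sqrt2\sum_{j>k}\delta_j<\gamma_k/2$. Every point within $1$ of $Y$ is within $2$ of a center, so (b) holds with $\gamma=\gamma_J/2$.

A rigid motion preserves identifiers, the choice of centers, and colors. By induction on the color, it rotates both $G_q$ and the admissible set at $q$, so the same term of the sequence is selected. The construction is therefore equivariant. All its choices are Borel.

For (c), return to the original scale and take $C_0\ge8$. Every point of either window is within $3R/8+1\le R/2$ of three nodes in $B(x,R/8)$. By regularity its seed frame is defined. If distinct points $q,s$ had the same identifier, regularity would give $\{q,q'\}=\{s,s'\}$ and $\{q,q''\}=\{s,s''\}$. Then $q'=s=q''$, which is impossible. So both seed blocks succeed.

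There are at most $(R/\varepsilon)^2$ possible identifiers, so each graph algorithm takes $\tau=O(\log^*(R/\varepsilon))$ rounds. The net and its coloring have spatial range $O(\tau\sum_kr_k+\tau\rho)=O(\tau\rho)$. Each $A_q$ depends only on $G_q$ and on the maps of lower color centered within $5\rho$. Hence $M(z)$ depends only on the points, seeds and identifiers of the window within $O((\tau+J)\rho)$ of $z$. Both windows contain $X\cap B(x,R/4-1)$, so (c) holds for large $C_0$. ∎

### A.2 Rounding

**Proof of Lemma 4.2.** Under $M\mapsto gM$, the matrix $H^TH$ and the vector $e$ are unchanged, while $Q,n,Q_0,Q_1,Q_2$ are multiplied by $g$. This gives equivariance, and the formulas are Borel.

Fix $M\notin Z$. We claim that any two limit points of $\mathrm{Round}(M')$ as $M'\to M$ are within $2\pi/3$ of each other.

Suppose first that $\sigma_2(M)>0$. Wherever $Q$ and $Q_0$ are both defined, $Qe=n=Q_0e$. So $Q$ is a rotation of $Q_0$ about $n$, and it is within $\pi/3$ of some $Q_k$. Thus $\mathrm{Round}$ is within $\pi/3$ of $Q$ throughout $\{\sigma_2>0\}$. As $Q$ is continuous there, all limit points are within $\pi/3$ of $Q(M)$.

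Suppose next that $\sigma_2(M)=0$. Then $M\in U$, and near $M$ the vector $e$ is continuous up to sign. Reversing $e$ reverses $n$ and $e^\perp$, which fixes $Q_0$ and exchanges $Q_1$ with $Q_2$. So the set $\{Q_0,Q_1,Q_2\}$ varies continuously. All limit points belong to its value at $M$, whose elements are $2\pi/3$ apart. This proves the claim.

If no $\eta$ existed, compactness would give two sequences converging to one point of $\mathcal K$ whose rounded frames stay at least $\theta$ apart. This contradicts the claim. ∎

**Proof of Theorem 5.2.** Apply Lemma 4.2 to $\mathcal K=\{|M|\le1,\ \operatorname{dist}(M,Z)\ge\gamma\}$. Put $\rho=\max(1,1/\eta)$ and $C_\theta=C_0\rho$. By Lemma 4.1, the nodes $x$ and $y$ evaluate the same field, both values lie in $\mathcal K$, and they differ by at most $1/\rho\le\eta$. Hence $\theta_{xy}<\theta$. ∎

### A.3 Proof of Theorem 5.3(a)

We couple several Poisson clouds so that their frames fit together on a twisted torus, where misalignment is unavoidable.

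Add an independent uniformly random frame to the features of each node, and use it in place of $\bot$. This increases no misalignment, so we may assume that the rule never returns $\bot$. Below, all Poisson processes carry the features, and rotations act on them too.

Let $L$ be the least power of two with $L\ge5R+3$. Put $T=2L$, $P=6L$ and $h=1/5$. Note that $P\le96R$.

#### A.3.1 The twisted torus

Triangulate $\mathbb Z^2$ using the steps $\pm(1,0),\pm(0,1),\pm(1,-1)$, and let $\mathbb T=\mathbb Z^2/P\mathbb Z^2$. Put $g_1=\operatorname{diag}(-1,1,-1)$ and $g_2=\operatorname{diag}(1,-1,-1)$.

**Lemma A.1.** *Suppose $G:\mathbb Z^2\to SO(3)$ satisfies $G(k+(P,0))=g_1G(k)$ and $G(k+(0,P))=g_2G(k)$. For an edge $e$ of $\mathbb T$, let $\theta_e$ be the angle between the frames at the ends of any lift of $e$. Then*
$$\max_e\theta_e\ge\frac{2\pi}3,\qquad\sum_e(\theta_e-t)_+\ge\frac1t\quad\text{for }\frac1R\le t\le\frac\pi4.$$

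*Proof.* Extend $G$ along edges by shortest geodesics, chosen compatibly with the two commuting shifts. Every closed lattice path then has a class in $\pi_1(SO(3))=\mathbb Z/2$, and the classes of boundaries add under subdivision. A nontrivial loop lifts to a path between antipodal unit quaternions, so its angles sum to at least $2\pi$.

The boundary of every $P\times P$ square is nontrivial. To see this, lift the frame at its lower left corner to a quaternion $q$. The lifts of the bottom and left sides end at $\tilde g_1q$ and $\tilde g_2q$, for some lifts $\tilde g_1\in\{\pm\mathbf j\}$ and $\tilde g_2\in\{\pm\mathbf i\}$ of $g_1$ and $g_2$. The right side is $g_1$ times the left side, and the top is $g_2$ times the bottom. So the two routes to the opposite corner end at $\tilde g_1\tilde g_2q$ and at $\tilde g_2\tilde g_1q=-\tilde g_1\tilde g_2q$.

It follows that some triangle is nontrivial, which proves the first claim.

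For the second, choose a power of two $m$ with $\pi/(8t)<m\le\pi/(4t)$. Then $1\le m\le L$, so $m$ divides $P$. For each $s=0,\dots,m-1$, cut the $P\times P$ square with corner $(s,s)$ into $m\times m$ squares. One of them is nontrivial, and its $4m$ boundary edges contribute at least $2\pi-4mt\ge\pi$ to the sum. Different values of $s$ use disjoint sets of edges of $\mathbb T$. The sum is therefore at least $\pi m>1/t$. ∎

#### A.3.2 Coupling the clouds

Define $\zeta:\mathbb Z\to\mathbb Z$ by $\zeta(s)=L-|s|$ for $|s|\le T$ and $\zeta(s+T)=-\zeta(s)$. For $z\in\mathbb Z^3$, let the *cell* $C_z$ be the open cube of side $h$ centered at $h(\zeta(z_1),\zeta(z_2),\zeta(z_3))$. For $m\in\mathbb Z^3$, let $S_m=\operatorname{diag}((-1)^{m_1},(-1)^{m_2},(-1)^{m_3})$. Then $C_{z+Tm}=S_mC_z$.

Let $\Lambda$ be the lattice generated by $(3,0,3)$ and $(0,3,3)$. The matrices of these generators are $g_1$ and $g_2$, so $S_\mu$ is a rotation for every $\mu\in\Lambda$. For one representative $m$ of each coset of $\Lambda$, take an independent Poisson process $\omega_m$ of intensity $\lambda$ on the octant $S_m(0,\infty)^3$. Extend by $\omega_{m+\mu}=S_\mu\omega_m$, and set
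$$X_a=\bigcup_{m\in a+\{0,1\}^3}\omega_m,\qquad D_a=\{z:\ a_iT-2\le z_i\le(a_i+1)T+2\text{ for all }i\}.$$
The eight indices lie in distinct cosets and give distinct octants. Hence each $X_a$ is a Poisson process on $\mathbb R^3$. Also $X_{a+\mu}=S_\mu X_a$ for $\mu\in\Lambda$.

If $z\in D_a\cap D_{a'}$, then $X_a$ and $X_{a'}$ agree within distance $R$ of $C_z$. Indeed, consider any $i$ with $a_i\ne a_i'$, and let $b=\max(a_i,a_i')$. Then $|a_i-a_i'|=1$ and $|z_i-bT|\le2$. So every $x\in C_z$ satisfies
$$(-1)^bx_i>h(L-5/2)>R.$$
On the half-space $(-1)^bx_i>0$, both clouds use only indices with $m_i=b$. In the remaining coordinates their indices already agree.

We may therefore define the nodes of the cell at $z$, and their frames, using any $X_a$ with $z\in D_a$. By equivariance, the shift $z\mapsto z+T\mu$ with $\mu\in\Lambda$ rotates these nodes and frames by $S_\mu$.

#### A.3.3 Many surfaces of well-populated cells

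A *site* is a pair $(k,j)$ with $k\in\mathbb Z^2$ and $1\le j\le L$. It is assigned the cell at $z=(k_1,k_2,k_1+k_2+j)$. Shifting $k$ by $(P,0)$ or $(0,P)$ rotates the contents of this cell by $g_1$ or $g_2$.

Let $\nu=\lambda h^3$. Call a site *good* if its cell has at least $\nu/2$ nodes, and *bad* otherwise. This is well defined on $\mathbb T\times\{1,\dots,L\}$. By the Chernoff bound, a site is bad with probability at most $e^{-\nu/8}$.

The contents of a cell depend only on the original processes inside $\bigcup_mS_mC_z$. These sets are disjoint for different triples $(|\zeta(z_i)|)_{i\le3}$. The function $|\zeta|$ has period $T$ and takes each value at most twice per period. So at most $6\cdot6\cdot2=72$ sites of $\mathbb T\times\{1,\dots,L\}$ share a triple. Consequently, any $s$ given sites are all bad with probability at most $e^{-\nu s/576}$.

Consider paths in $\mathbb T\times\{0,\dots,L\}$ that start at level $0$ and use two kinds of steps:

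- an up step $(k,j)\to(k,j+1)$, which costs $1$ if it ends at a good site and $0$ otherwise;
- a free down step $(k,j)\to(k',j-1)$, where $k'$ is adjacent to $k$.

Let $d(k,j)$ be the least cost of reaching $(k,j)$. If $d(k,L)<L/2$, some self-avoiding path of $N\ge L$ steps reaches level $L$ at cost below $L/2$. It has $(N+L)/2$ up steps, so more than $N/2$ of them end at distinct bad sites. Summing over paths and subsets of their steps, the probability that this happens for some $k$ is at most
$$P^2\sum_{N\ge L}7^N2^Ne^{-\nu N/1152}\le36L^2\sum_{N\ge L}100^{-N}<\frac12.$$
The first inequality holds for $\lambda\ge1.1\times10^6$.

So with probability at least $1/2$ we can define, for every $k$ and $i=1,\dots,L/2$,
$$j_i(k)=\min\{j:\ d(k,j)\ge i\}.$$
An up step raises $d$ by at most $1$, and can do so only at a good site. Hence $(k,j_i(k))$ is good and has $d=i$. In particular, the $L/2$ surfaces $\{(k,j_i(k))\}$ are disjoint.

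If $k'$ is adjacent to $k$ and $1\le j<j_i(k)$, then $d(k',j-1)\le d(k,j)<i$. Thus $j_i(k')\ge j_i(k)-1$, and by symmetry $|j_i(k)-j_i(k')|\le1$.

#### A.3.4 Counting edges

Choose a uniformly random node in the cell of each good site of one period, independently. Extend these choices by $g_1$ and $g_2$.

A *link* joins sites $(k,j),(k',j')$ with $k,k'$ adjacent and $|j-j'|\le1$. There are at most $9P^2L$ links per period. The two indices $z,z'$ of a link differ by at most $(1,1,2)$ in their coordinates, so they lie in a common $D_a$. Their cells are disjoint, and any two points in them are within $h\sqrt{17}<1$. So when both sites are good, the chosen nodes form an edge of the Poisson cloud $X_a$.

Let $\theta_\ell$ be the misalignment of this edge for a link $\ell$. Each pair of nodes is chosen with conditional probability at most $(2/\nu)^2$. By (1), for $\varphi\ge0$,
$$\mathbb E\big[\varphi(\theta_\ell);\ \text{both sites good}\big]\le\frac4{\nu^2}\cdot\frac{4\pi}3\lambda^2h^3\,\mathbb E\varphi(\Theta)=\frac{16\pi}{3h^3}\,\mathbb E\varphi(\Theta).$$

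On each surface, the chosen frames satisfy the hypothesis of Lemma A.1. If that lemma gives $\sum_e\varphi(\theta_e)\ge b$, then
$$9P^2L\cdot\frac{16\pi}{3h^3}\,\mathbb E\varphi(\Theta)\ge\frac12\cdot\frac L2\cdot b.$$
Hence $\mathbb E\varphi(\Theta)\ge cb/R^2$. Take $\varphi(s)=\mathbf 1\{s\ge2\pi/3\}$ with $b=1$, and then $\varphi(s)=(s-t)_+$ with $b=1/t$. ∎

### A.4 Proof of Theorem 5.3(b)

Condition on the endpoint $y$ of the typical edge, and put $N=\lambda R^3$. Since $R\ge20$, the added nodes $0,y$ contribute to none of $u_0,u_y,v_0,v_y$. Each of these vectors has a rotation-invariant law. The pairs $(u_0,u_y)$ and $(v_0,v_y)$ depend on disjoint regions, so they are independent.

We first show that
$$\mathbb E|\hat u_0-\hat u_y|^2\le CR^{-2}.\tag{3}$$
The difference $u_0-u_y$ is a Poisson sum with mean zero. Its summands have size $O(1/R)$ and are supported on a region of volume $O(R^3)$. For $2\le j\le10$, the $j$-th cumulant of each coordinate is therefore $O(NR^{-j})$. It follows that
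$$\mathbb E|u_0-u_y|^{10}\le C(\sqrt N/R)^{10}.$$

The number of nodes with $\psi_1(|z|/R)\ge1/2$ has mean at least $N/10$. The event $\mathcal E$ that this number is at least $N/20$ fails with probability at most $e^{-N/80}$. Given all distances from the origin, the directions of the nodes are independent and uniform.

Since $|\sin s/s|\le(1+s^2/3)^{-1/2}$, on $\mathcal E$ the conditional characteristic function of $u_0$ is bounded by $(1+|\xi|^2/12)^{-N/40}$. Fourier inversion bounds its conditional density by $CN^{-3/2}$. Hence
$$\mathbb E\big[|u_0|^{-5/2};\mathcal E\big]\le CN^{-5/4}.$$
Now use $|\hat u_0-\hat u_y|\le2|u_0-u_y|/|u_0|$ and Hölder's inequality with exponents $5$ and $5/4$. Together with the bound on $\mathbb P(\mathcal E^c)$, this proves (3). The same argument applies to $v$. It also shows that each of the four vectors vanishes with probability at most $e^{-cN}\le CR^{-2}$.

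Whenever both frames are defined, the formula for $\mathrm{Fr}$ gives
$$\angle\big(\mathrm{Fr}(u,v),\mathrm{Fr}(u',v')\big)\le C\,\frac{|\hat u-\hat u'|+|\hat v-\hat v'|}{|\hat u\times\hat v|}.$$
Pass through the intermediate frame $\mathrm{Fr}(u_y,v_0)$. Almost surely on the event that no vector vanishes,
$$\Theta\le C\frac{|\hat u_0-\hat u_y|}{|\hat u_0\times\hat v_0|}+C\frac{|\hat v_0-\hat v_y|}{|\hat u_y\times\hat v_0|}.$$
For a fixed unit vector $a$ and a uniform unit vector $b$, we have $\mathbb P(|a\times b|\le s)\le s^2$. Condition on $(u_0,u_y)$ in the first term and on $(v_0,v_y)$ in the second. By (3), each term is at least $t/2$ with probability at most $C/(tR)^2$. ∎

### A.5 Proofs of Theorem 5.1 and Corollary 5.4

**Proof of Theorem 5.1.** For $\theta\le2\pi/3$, both bounds follow from Theorem 5.3.

For $\theta>2\pi/3$, take $\varepsilon=e^{-R^3}$, so that $\log^*(R/\varepsilon)=O(\log^*R)$. We claim that for fixed $\lambda>0$ and large $R$,
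$$\mathbb P\big(X\cup\{0,y\}\text{ is not }(R,\varepsilon)\text{-regular at }0\big)\le e^{-cR^3}.\tag{4}$$
The ball $B(0,R/8)$ contains a third node except with probability $e^{-cR^3}$. Collinear triples have probability zero.

Suppose two distinct pairs have distances within $\varepsilon$ of each other. Some node other than $0$ belongs to exactly one of the pairs. Given the other nodes involved, it must lie in a spherical shell of volume $O(R^2\varepsilon)$. At most four nodes are involved, so the Mecke formula bounds the probability by $\varepsilon$ times a polynomial in $R$. The same bound covers a distance of at most $\varepsilon$. This proves (4), and Theorem 5.2 gives $p(\theta,R)\le e^{-cR^3}$.

Conversely, with probability $\exp(-4\pi\lambda R^3/3)$ the only nodes in $B(0,R)$ are $0$ and $y$. This configuration is fixed by rotations about the edge, so every frame rule returns $\bot$. Hence $p(\theta,R)\ge e^{-CR^3}$. ∎

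**Proof of Corollary 5.4.** By Theorem 5.3(a),
$$\mathbb E\Theta^2=2\int_0^\pi\mathbb E(\Theta-t)_+\,dt\ge cR^{-2}\log R.$$
By Theorem 5.3(b), the two-shell rule has
$$\mathbb E\Theta^2\le\int_0^\pi2t\min\{1,C(tR)^{-2}\}\,dt\le CR^{-2}\log R.$$
Both bounds remain valid when $\bot$ is replaced by a random frame. Since $\sin^2(s/2)\asymp s^2$ on $[0,\pi]$, they also apply to (2). ∎

### A.6 Proof of Theorem 5.5

We move the zeros of a slowly varying vector field into holes of the cloud.

Take $\varepsilon=e^{-R^3}$ and $\rho=c_2R/\log^*R$, with $c_2$ small enough that Lemma 4.1(c) applies and $\rho\le R/20$. Put $K=40/(\gamma\theta)$ and $r=\gamma\rho/2$. Assume that $R$ is so large that $\rho\ge2K/\gamma$. A node $x$ runs the first three blocks and keeps the first column $u$ of $M$.

**Zeros of the field.** On $B(x,\rho)$, Lemma 4.1(b) gives
$$|u|^2+\rho^2\sigma_{\min}(Du)^2\ge\gamma^2,$$
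where $\sigma_{\min}$ is the least singular value. Together with $|D^2u|\le\rho^{-2}$, this has two consequences.

(i) Distinct zeros in $B(x,\rho)$ are at least $4r$ apart. Indeed, if their distance is $s$, Taylor's formula gives $0\ge\gamma s/\rho-s^2/(2\rho^2)$.

(ii) If $a\in B(x,\rho)$ and $|u(a)|\le\gamma^2/16$, then $u$ has a zero within $s=4\rho|u(a)|/\gamma$ of $a$. Indeed, $\sigma_{\min}(Du(a))\ge\gamma/(2\rho)$. So the map $\xi\mapsto\xi-Du(a)^{-1}u(a+\xi)$ is $1/2$-Lipschitz on $B(0,s)$ and moves $0$ by at most $s/2$. It therefore has a fixed point there.

**The rule.** For each zero $z\in B(x,\rho)$, let $G$ be the seed frame of the node nearest to $z$, with ties broken by identifier. Put $z'=z+G\xi$, where $\xi$ is the first vector in a fixed enumeration of $\mathbb Q^3$ such that
$$|\xi|<r/4\qquad\text{and}\qquad B(z',K)\text{ contains no node}.$$
If no such vector exists for some zero, return $\bot$.

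Let $\beta$ equal $1$ on $[0,1/2]$, equal $0$ on $[1,\infty)$, and be linear in between. Define
$$\Psi(a)=a+\sum_z\beta\Big(\frac{|a-z|}r\Big)(z-z'),\qquad n_x=\widehat{u(\Psi(x))}.$$
This construction is Borel, equivariant and of range $R$. By (i), the summands have disjoint supports. So $\Psi-\mathrm{id}$ is bounded by $r/4$ and is $1/2$-Lipschitz, and $\Psi(z')=z$.

We claim that
$$|u(\Psi(x))|\ge\frac{\gamma K}{8\rho}.\tag{5}$$
Otherwise (ii) gives a zero $z$ with $|z-\Psi(x)|<K/2$. This zero lies in $B(x,\rho)$. Then $|x-z'|\le2|\Psi(x)-\Psi(z')|<K$, although $B(z',K)$ contains no node. This proves (5), and in particular $n_x$ is a unit vector.

**Alignment.** Suppose that the cloud is $(R,\varepsilon)$-regular at $x$ and that neither end of an edge $xy$ returns $\bot$. Both ends see the same zeros within $r$ of $y$ and choose the same holes for them. So they compute the same $\Psi(y)$ and the same value of $u$ there. Since $|u(\Psi(x))-u(\Psi(y))|\le3/(2\rho)$, inequality (5) gives $|n_x-n_y|\le24/(\gamma K)$. The angle between the axes is thus at most $12\pi/(\gamma K)<\theta$.

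**Failure probability.** At the typical edge, cover $B(0,2\rho)$ by $O(1)$ balls of radius $r/16$. For large $R$, each contains at least $c\rho^3/K^3$ disjoint closed balls of radius $K$ that avoid $0$ and $y$. These are empty independently, each with probability $\exp(-4\pi\lambda K^3/3)$.

So, except with probability $Ce^{-c\rho^3}$, every point of $B(0,2\rho)$ is within $r/8$ of the center of an empty ball of radius $K$. The conditions on $\xi$ are open, so a rational choice then exists for every zero used by either endpoint. Adding the probability (4) of irregularity proves the theorem. ∎
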